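\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sect}[1]{\begin{center}{\bf #1}\end{center}}

\title{A short proof of the uniform bound for universal
kernel-type estimators of random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Linke, Borisov, and Ruzankin on the
uniform error of universal local constant estimators of a random field of $k$
arguments, observed with martingale difference noise having $p$ moments.
Dyadic chaining is replaced by one application of the fundamental theorem of
calculus to the kernel. For $p\ge 2k$, the theorem is obtained as originally
stated, with a smaller constant. For $k<p<2k$, we show that the stated factor
$L^{p/2}$, where $L$ is the Lipschitz constant of the kernel, is incorrect, and
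we prove the theorem with $L^p$, the factor that the original argument yields.
\end{abstract}

\sect{1. Introduction}

Consider the observations
\begin{equation}\label{model}
Y_i=f(X_i)+\xi_i,\qquad i=1,\ldots,n.
\end{equation}
Here $f$ is an unknown, almost surely continuous, real random field on a compact
set $\Theta\subset\R_+^k$. The design points $X_i\in\Theta$ may depend in any way
on each other, on $f$, and on $n$. The errors $\xi_i$, which may also vary with
$n$, are martingale differences, independent of the design and the field, and
\begin{equation}\label{xi}
M_p:=\sup_i\E|\xi_i|^p<\infty,\qquad\mbox{where }p>k,\ \ p\ge2 .
\end{equation}

Linke, Borisov, and Ruzankin (2023), cited below as LBR, estimate $f$ by a kernel
average in which every observation is weighted by the volume of a cell attached
to its design point. Their Theorem~1 bounds the uniform error, and the design
enters the bound only through the largest cell diameter. The univariate case was
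treated by Borisov et al.\ (2021), and local linear analogues by Linke et al.\
(2022, 2024). Our aim is a simpler proof of this theorem.

The whole difficulty is the supremum of the noise term. The only earlier proof
known to us, that of LBR, uses dyadic chaining. It takes union bounds over a
sequence of grids, estimates values and increments separately, optimizes an
infinite sequence of thresholds, and selects an initial grid. We instead move the
argument of the kernel along a segment, lower the kernel at constant speed until
it disappears, and integrate the derivative. This bounds the supremum by an
integral of $L^q$-norms of martingales. With $q=p$, Fubini's theorem and the
scalar inequality of Rio (2009), which LBR also use, finish the proof. No other
martingale inequality is quoted.

The statement in LBR needs one correction. It contains the factor $L^{p/2}$, where
$L$ is the Lipschitz constant of the kernel, while the argument given there yields
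$L^p$ (see Remark~1). Our choice $q=p$ also yields $L^p$. The choice $q=p+2$, which
costs one Taylor expansion, gives the stated factor $L^{p/2}$ for all $p\ge2k$, and
in particular whenever $k=1$. For $p<2k$, the assertion with $L^{p/2}$ is false.
The correction does not affect the rates in $n$ and in the bandwidth.

Several ingredients are classical. Averaging over segments is the usual proof of
Morrey's inequality (Evans, 2010, Section~5.6.2). Inequalities of Sobolev type are
a known substitute for chaining (Garsia et al., 1970; Schilling, 2000; Andreev and
Lang, 2014), and truncation at a level is a standard tool in proving them (Maz'ya,
2011). Second-order expansion of a power of the $L^q$-norm is the method of
Nemirovski and of Pinelis (1994); see D\"umbgen et al.\ (2010). What we add is the
coupling of the truncation level to the position on the segment, and the choice
$q=p+2$, for which the Taylor remainder involves only scalar $p$th moments.

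Section~2 states the theorem. Section~3 concerns the power of $L$, and Section~4
is a summary. All proofs are in Section~5.

\sect{2. Main assumptions and results}

The assumptions are those of LBR. We write $\|\cdot\|$ for the maximum norm in
$\R^k$, $d(\cdot)$ for the corresponding diameter, $\Lambda$ for Lebesgue measure,
and $I$ for an indicator. The domain is normalized by $d(\Theta\cup\{0\})\le1$, so
that $\Lambda(\Theta)\le1$.

\medskip
$({\bf D})$ {\it For every $n$, the set $\Theta$ is partitioned into random Borel
sets $\Delta_1,\ldots,\Delta_n$, and $\delta_n:=\max_{i\le n}d(\Delta_i\cup\{X_i\})$
tends to zero in probability.}
\medskip

As in LBR, the partition is regarded as part of the design, so the noise is
independent of it.

The kernel $K$ is a centrally symmetric probability density on $\R^k$ which
vanishes off $[-1,1]^k$ and, for some $L\ge1$, satisfies
$$
|K(x)-K(z)|\le L\sum_{r=1}^k|x^{(r)}-z^{(r)}|,\qquad x,z\in\R^k .
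$$
Let $K_\eps(x):=\eps^{-k}K(x/\eps)$. We suppose that, for some $\rho>0$ and
$\eps_0\in(0,1]$,
\begin{equation}\label{rho}
\int_\Theta K_\eps(t-z)\,dz\ge\rho\qquad\mbox{if }t\in\Theta,\ \ 0<\eps\le\eps_0 .
\end{equation}
The estimator (with $0/0=0$) and the modulus of continuity are
$$
f^*_{n,\eps}(t):=\frac{\sum_{i}Y_iK_\eps(t-X_i)\Lambda(\Delta_i)}
{\sum_{i}K_\eps(t-X_i)\Lambda(\Delta_i)},\qquad
\omega_f(\eps):=\sup_{\substack{x,z\in\Theta\\ \|x-z\|\le\eps}}|f(x)-f(z)|.
$$

{\bf Theorem 1}. {\it Assume $({\rm D})$ and $(\ref{rho})$. Put $a=p/2$ if
$p\ge2k$, and $a=p$ otherwise. For every $n$ and $\eps\in(0,\eps_0]$, there is a
random variable $\zeta_n(\eps)\ge0$ such that, almost surely,
\begin{equation}\label{T1}
\sup_{t\in\Theta}|f^*_{n,\eps}(t)-f(t)|\le\omega_f(\eps)+\zeta_n(\eps),
\end{equation}
and, for all $y>0$,
\begin{align}
\PP(\zeta_n(\eps)>y)\le{}&G(k,p)\,\rho^{-p}M_p\,L^{a}\,y^{-p}\,
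\eps^{-k(p/2+1)}\,\E(\delta_n^{kp/2})\notag\\
&+\PP\big(\delta_n>\eps\min\{1,\rho(k2^{k+1}L)^{-1}\}\big),\label{T2}
\end{align}
where}
$$
G(k,p):=(p-1)^{p/2}C^p,\qquad C:=3^{k/2+1}\,\frac{(k+1)p}{p-k}.
$$

{\it Remark} 1. Theorem~1 of LBR has $a=p/2$ for all $p$. In the proof of their
Lemma~3, each sum of squared weights is estimated by multiplying two bounds. Both
bounds contain $L$, but the product is recorded with $L$ in place of $L^2$. With
$L^2$ restored, that proof gives $a=p$.

\medskip
{\it Remark} 2. Our constant obeys the bound required in LBR:
$$
G(k,p)<(p-1)^{p/2}\,2^{p(k+3/2)}\Big(1+\frac{k}{2^{(p-k)/(p+1)}-1}\Big)^{p+1}.
$$
Indeed, $3^{k/2+1}<2^{k+3/2}$, and since $2^x-1\le x$ on $[0,1]$, the expression in
large parentheses is at least $(k+1)p/(p-k)$. If $M_p>0$, one can also make
$\zeta_n(\eps)$ strictly positive: replace it with $\max\{\zeta_n(\eps),y_0\}$,
where $y_0>0$ is a point at which the right-hand side of (\ref{T2}) exceeds~$1$.

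\sect{3. Dependence on the Lipschitz constant}

Put
$$
a_0:=\frac{k(p+2)}{2(k+1)},
$$
and note that $a_0\le p/2$ if and only if $p\ge2k$.

\medskip
{\bf Theorem 2}. {\it Fix $k$, $p$, and a number $a<a_0$. There is no finite
constant $G(k,p)$ for which $(\ref{T1})$ and $(\ref{T2})$ hold for all models and
kernels satisfying the above assumptions. In particular, $a=p/2$ is impossible
when $k<p<2k$.}
\medskip

Thus Theorem~1 gives the original assertion for exactly those pairs $(k,p)$ for
which it is true. The exponent $a_0$ itself is attained if $p\ge2k$ or $k\le3$; see
Remark~3.

\sect{4. Conclusion}

The uniform bound for universal local constant estimators follows from an integral
identity for the kernel and a moment estimate for martingales. The supremum is
never discretized, and no assumption on the design, the noise, or the kernel is
added. The same identity gives the factor $L^{p/2}$ in the whole range $p\ge2k$
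where that factor is valid.

\sect{5. Proofs}

We use Theorem~2.1 of Rio (2009): real martingale differences $\eta_i$ with finite
moments of order $p\ge2$ satisfy
\begin{equation}\label{rio}
\E\Big|\sum_i\eta_i\Big|^p\le\Big((p-1)\sum_i(\E|\eta_i|^p)^{2/p}\Big)^{p/2}.
\end{equation}
The norm of $L^q(\R^k)$ is denoted by $\|\cdot\|_q$.

\medskip
{\it Proof of Theorem} 1. Put $\lambda_i:=\Lambda(\Delta_i)$,
$w_i(x):=K_\eps(x-X_i)$, and
$$
J(x):=\sum_i\lambda_iw_i(x),\qquad \mu(x):=\sum_i\lambda_i\xi_iw_i(x).
$$
Then $\lambda_i\le\delta_n^k$ and $\sum_i\lambda_i\le1$. In the norm $\|\cdot\|$,
the function $K_\eps$ is Lipschitz with constant $\ell:=kL\eps^{-k-1}$. Since
$\rho\le1\le L$, the last term of (\ref{T2}) is the probability that the event
$$
B:=\{\ell\delta_n(2\eps)^k\le\rho/2\}
$$
fails. Off $B$, take $\zeta_n(\eps):=\max_i|Y_i|+\sup|f|$. On $B$, we have
$w_i(t)\ge K_\eps(t-z)-\ell\delta_n$ for $z\in\Delta_i$. Integrating over the points
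$z\in\Theta$ with $\|t-z\|\le\eps$ gives $J(t)\ge\rho/2$ for $t\in\Theta$. Hence
$f^*_{n,\eps}(t)$ is $\mu(t)/J(t)$ plus a convex combination of values $f(X_i)$ with
$\|X_i-t\|\le\eps$. So (\ref{T1}) holds on $B$ with
$\zeta_n(\eps):=2\rho^{-1}S$, where $S:=\sup_{t\in\R^k}|\mu(t)|$.

From now on, fix a design and a partition for which $B$ occurs; expectations refer
to the noise. By independence and Markov's inequality, it suffices to prove that
\begin{equation}\label{goal}
2(\E S^p)^{1/p}\le C\sigma L^{a/p}\eps^{-k(1/2+1/p)},\qquad\mbox{where }
\sigma^2:=(p-1)M_p^{2/p}\delta_n^k .
\end{equation}

Put $h:=\ell^{-1/(k+1)}$ and $H:=\ell h=h^{-k}=(kL)^{k/(k+1)}\eps^{-k}$. Then
$K_\eps\le H$. Indeed, if $b=\max K_\eps$ and $0<v<b$, the set $\{K_\eps>v\}$
contains an open cube of side $2(b-v)/\ell$, so that
$1\ge\int_0^b(2(b-v)/\ell)^k\,dv\ge b^{k+1}\ell^{-k}$.

By Rademacher's theorem, $w_i$ is differentiable almost everywhere, and
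$|\partial_rw_i|\le\ell/k$. Set $\nabla w_i=0$ at the remaining points. For
$0<s<1$ and $r=1,\ldots,k$, define $A_i(s):=\{w_i>sH\}$ and
$$
Z_{s,0}:=\sum_i\lambda_i\xi_i\,I_{A_i(s)},\qquad
Z_{s,r}:=\sum_i\lambda_i\xi_i\,\frac{k\,\partial_rw_i}{\ell}\,I_{A_i(s)} .
$$

{\bf Lemma 1}. {\it For every $q>k$,}
$$
S\le H^{1+1/q}\int_0^1s^{-k/q}
\Big(\|Z_{s,0}\|_q+\frac1{2k}\sum_{r=1}^k\|Z_{s,r}\|_q\Big)\,ds .
$$

{\it Proof.} Fix $t$. For $u\in Q:=[-1/2,1/2]^k$, the Lipschitz function
$s\mapsto\max\{w_i(t+shu)-sH,\,0\}$ equals $w_i(t)$ at $s=0$ and vanishes at $s=1$.
Therefore, for almost every $u\in Q$,
$$
w_i(t)=\int_0^1\big(H-h\,u\cdot\nabla w_i(t+shu)\big)\,I_{A_i(s)}(t+shu)\,ds .
$$
Multiply by $\lambda_i\xi_i$, sum over $i$, and integrate over $Q$:
$$
\mu(t)=H\int_0^1\!\!\int_Q
\Big(Z_{s,0}-\frac1k\sum_{r=1}^ku^{(r)}Z_{s,r}\Big)(t+shu)\,du\,ds .
$$
Here $|u^{(r)}|\le1/2$. By H\"older's inequality, every function $Z$ satisfies
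$\int_Q|Z(t+shu)|\,du\le(sh)^{-k/q}\|Z\|_q$, whatever $t$ is. Since
$h^{-k/q}=H^{1/q}$, the lemma follows.$\hfill\Box$

\medskip
All the sums $Z_{s,r}$ are covered by the next lemma. Its second part is needed
only to improve $L^p$ to $L^{p/2}$.

\medskip
{\bf Lemma 2}. {\it Let $Z=\sum_i\lambda_i\xi_ig_i$, with nonrandom Borel functions
$|g_i|\le I_{A_i}$. Suppose that $\Lambda(A_i)\le m$ for all $i$ and
$\sum_i\lambda_iI_{A_i}\le m$ everywhere. Then}
$$
{\rm(i)}\ \ \E\|Z\|_p^p\le\sigma^pm^{p/2};\qquad
{\rm(ii)}\ \ \E\|Z\|_{q}^p\le3^{p/2}\sigma^pm^{p/2-2/q}\ \ \mbox{\it for }q=p+2 .
$$

{\it Proof.} (i) By (\ref{rio}) and $\lambda_i^2\le\delta_n^k\lambda_i$, for every $x$,
\begin{equation}\label{point}
\E|Z(x)|^p\le\sigma^p\Big(\sum_i\lambda_iI_{A_i}(x)\Big)^{p/2}
\le\sigma^pm^{p/2-1}\sum_i\lambda_iI_{A_i}(x).
\end{equation}
Integrate in $x$ and use $\sum_i\lambda_i\le1$.

(ii) Fix $j\le n$ and $\tau>0$. For $0\le v\le1$, put
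$$
U_v:=\sum_{i<j}\lambda_i\xi_ig_i+v\lambda_j\xi_jg_j,\qquad
\varphi(v):=(\tau+\|U_v\|_q^q)^{p/q},\qquad V_v:=\int_{A_j}|U_v|^p .
$$
Estimate (\ref{point}) applies to $U_v$ and gives $\E V_v\le\sigma^pm^{p/2+1}$.
H\"older's inequality gives $V_v^{2/p}\le m^{2/p-2/q}\|U_v\|_q^2$. Differentiate
$\varphi$ twice and discard the term with the negative factor $p/q-1$. As $q-2=p$,
$$
\varphi''(v)\le p(p+1)\lambda_j^2\xi_j^2\,\frac{V_v}{(\tau+\|U_v\|_q^q)^{2/q}}
\le p(p+1)\lambda_j^2\,m^{2/p-2/q}\,\xi_j^2V_v^{1-2/p}.
$$
The derivative $\varphi'(0)$ is $\xi_j$ times a function of
$\xi_1,\ldots,\xi_{j-1}$ whose modulus is at most
$p\lambda_j\|g_j\|_q\|U_0\|_q^{p-1}$. So it is integrable and has mean zero.
Taylor's formula and the bound
$\E\xi_j^2V_v^{1-2/p}\le M_p^{2/p}(\E V_v)^{1-2/p}$ now yield
$$
\E\varphi(1)-\E\varphi(0)\le
\tfrac12p(p+1)\,\lambda_j^2M_p^{2/p}\,\sigma^{p-2}m^{p/2-2/q}.
$$
Sum over $j$, so that the left-hand sides telescope, and let $\tau\to0$. This
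proves (ii), because $\sum_j\lambda_j^2M_p^{2/p}\le\sigma^2/(p-1)$ and
$\frac{p(p+1)}{2(p-1)}\le\frac{3p}2\le3^{p/2}$.$\hfill\Box$

\medskip
To find $m$ for the sets $A_i(s)$, put
$$
\overline K(x):=(K_\eps(x)+\ell\delta_n)\,I(\|x\|\le\eps+\delta_n),\qquad
m(s):=\Lambda\{\overline K>sH\}.
$$
The Lipschitz condition gives
\begin{equation}\label{env}
w_i(x)\le\overline K(x-z)\qquad\mbox{for }x\in\R^k,\ \ z\in\Delta_i\cup\{X_i\}.
\end{equation}
Taking $z=X_i$ shows that $\Lambda(A_i(s))\le m(s)$. Also, the disjoint cells
$\Delta_i$ with $x\in A_i(s)$ lie in $\{z:\overline K(x-z)>sH\}$, so
$\sum_i\lambda_iI_{A_i(s)}(x)\le m(s)$. On $B$ we have $\delta_n\le\eps/(4k)$, hence
$(2\eps+2\delta_n)^k\le\frac32(2\eps)^k$, and therefore
\begin{equation}\label{m}
m(s)\le(3\eps)^k,\qquad H\int_0^1m(s)\,ds\le\int\overline K\le2 .
\end{equation}

Lemma~1 with $q=p$, Lemma~2(i), and the first bound in (\ref{m}) give
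$$
2(\E S^p)^{1/p}\le3\sigma H^{1+1/p}(3\eps)^{k/2}\frac p{p-k}.
$$
Since $p>k$, we have $H^{1+1/p}\le kL\eps^{-k(1+1/p)}$. This proves (\ref{goal})
with $a=p$ for every admissible $p$.

Now let $p\ge2k$. Take $q=p+2$ and $\theta:=1/2-1/p+1/q\in(0,1/2)$. Then
$\int_0^1s^{-2k/q}ds\le k+1$, and Jensen's inequality with (\ref{m}) gives
$\int_0^1m(s)^{2\theta}ds\le2H^{-2\theta}$. By Lemma~1, Lemma~2(ii), and the
Cauchy--Schwarz inequality,
\begin{equation}\label{last}
2(\E S^p)^{1/p}\le3\sqrt3\,\sigma H^{1+1/q}\int_0^1s^{-k/q}m(s)^\theta ds
\le3\sqrt{6(k+1)}\,\sigma H^{1/2+1/p}.
\end{equation}
Finally, $H^{1/2+1/p}=(kL)^{a_0/p}\eps^{-k(1/2+1/p)}$ with $a_0/p\le1/2$, and
$3\sqrt{6k(k+1)}\le C$ because $6k\le3^k(k+1)$. This is (\ref{goal}) with $a=p/2$,
and Theorem~1 follows.$\hfill\Box$

\medskip
{\it Remark} 3. For $p\ge2k$, estimate (\ref{last}) gives (\ref{T2}) with $a=a_0$.
More generally, $m(s)\le2/(sH)$ by (\ref{m}). So the integral in (\ref{last}) is at
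most a constant times $H^{-\theta}$ whenever $k/q+\theta<1$, that is,
$(p+2)^2>2p(k+1)$. In that case (\ref{T2}) holds with $a=a_0$ and some constant
depending only on $k$ and $p$. This covers all admissible $p$ when $k\le3$.

\medskip
{\it Proof of Theorem} 2. Let $\Theta=[0,1]^k$, $f=0$, and $\eps=\eps_0=1$. For an
integer $N\ge2$, take
$$
K(x)=N^k\prod_{r=1}^k\max\{1-N|x^{(r)}|,\,0\}.
$$
This kernel meets the assumptions with $L=N^{k+1}$ and $\rho=2^{-k}$. For sample
sizes $n=(Nl)^k$, let the $\Delta_i$ be congruent cubes of side $\delta_n=1/(Nl)$
with centers $X_i$. (For other $n$, use any design compatible with (D).) Fix $l$ so
large that $B$ holds. Then the last term of (\ref{T2}) is zero, and $J\le2$ by
(\ref{env}) and (\ref{m}).

Split $\Theta$ into $N^k$ cubes of side $1/N$, and let $W$ be one of them, chosen
uniformly at random. Put
$$
\xi_i:=N^{k/p}\,I(X_i\in W)\,\gamma_i,
$$
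where the $\gamma_i$ are independent standard normal variables, independent of $W$.
These errors are martingale differences, and $M_p=\E|\gamma_1|^p$.

Let $t_W$ be the center of $W$. Each of the $l^k$ design points in $W$ has
$w_i(t_W)\ge(N/2)^k$. Hence, given $W$, the variable $f^*_{n,1}(t_W)$ is centered
normal with standard deviation at least
$$
y:=\tfrac12N^{k/p}(N/2)^k\delta_n^k\,l^{k/2}=2^{-k-1}N^{k/2+k/p}\delta_n^{k/2}.
$$
By (\ref{T1}), $\zeta_n(1)\ge|f^*_{n,1}(t_W)|$. So (\ref{T2}) would imply
$$
\PP(|\gamma_1|>1)\le G(k,p)\,2^{(2k+1)p}\,\E|\gamma_1|^p\,N^{(k+1)(a-a_0)} .
$$
For $a<a_0$, this fails when $N$ is large.$\hfill\Box$

\sect{References}

Andreev, R. and Lang, A. (2014), `Kolmogorov--Chentsov theorem and
differentiability of random fields on manifolds', \emph{Potential Anal.} 41,
761--769.

Borisov, I.S., Linke, Yu.Yu., and Ruzankin, P.S. (2021), `Universal weighted
kernel-type estimators for some class of regression models', \emph{Metrika} 84,
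141--166.

D\"umbgen, L., van de Geer, S.A., Veraar, M.C., and Wellner, J.A. (2010),
`Nemirovski's inequalities revisited', \emph{Amer. Math. Monthly} 117, 138--160.

Evans, L.C. (2010), \emph{Partial Differential Equations}, 2nd ed., Providence:
American Mathematical Society.

Garsia, A.M., Rodemich, E., and Rumsey, H., Jr. (1970), `A real variable lemma and
the continuity of paths of some Gaussian processes', \emph{Indiana Univ. Math. J.}
20, 565--578.

Linke, Yu.Yu., Borisov, I.S., and Ruzankin, P.S. (2023), `Universal kernel-type
estimation of random fields', \emph{Statistics} 57, 785--810. Statements and
proofs are cited from the version arXiv:2307.00264.

Linke, Y., Borisov, I., Ruzankin, P., Kutsenko, V., Yarovaya, E., and Shalnova, S.
(2022), `Universal local linear kernel estimators in nonparametric regression',
\emph{Mathematics} 10, 2693.

Linke, Y., Borisov, I., Ruzankin, P., Kutsenko, V., Yarovaya, E., and Shalnova, S.
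(2024), `Multivariate universal local linear kernel estimators in nonparametric
regression: uniform consistency', \emph{Mathematics} 12, 1890.

Maz'ya, V. (2011), \emph{Sobolev Spaces}, 2nd ed., Berlin: Springer.

Pinelis, I. (1994), `Optimum bounds for the distributions of martingales in Banach
spaces', \emph{Ann. Probab.} 22, 1679--1706.

Rio, E. (2009), `Moment inequalities for sums of dependent random variables under
projective conditions', \emph{J. Theor. Probab.} 22, 146--163.

Schilling, R.L. (2000), `Sobolev embedding for stochastic processes',
\emph{Expo. Math.} 18, 239--242.

\end{document}
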